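# Distributed Learning That Outperforms the Single Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer kernel ridge regression is usually analyzed as an approximation to regularized least squares on the whole data set. We prove that it can be more accurate than that estimator by a power of the sample size $N$. For the Gaussian kernel and outputs of finite variance, its worst-case error at a random test point is $N^{-1/2}$ up to logarithms, while that of the whole-data estimator is at least of order $N^{-1/4}$. We then introduce a data partition that depends only on the inputs. With it we determine the minimax rates in $L^q$, $1\le q\le 2$, for general kernels and conditional variances in $L^p$. For bounded outputs, the partition retains the minimax $L^2$ rate with local data sets whose size exceeds the effective dimension by an arbitrarily small power of $N$, and this exponent is optimal. No eigenfunction or embedding assumption is used.

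## 1. Introduction and Distributed Learning Algorithms

Kernel methods become expensive on large samples, and a simple remedy is to solve many small problems and average the answers. Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $K_x=K(\cdot,x)$. For a sample $D$ of size $N$, the regularized least squares estimator is

$$f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Its distributed version splits $D$ at random into $m$ subsets of size $n$ and returns

$$\overline f_{D,\lambda}=\frac1m\sum_{j=1}^m f_{D_j,\lambda}.\tag{2}$$

Zhang, Duchi and Wainwright (2015) obtained optimal rates for (2) under an assumption on the eigenfunctions of $K$. Lin, Guo and Zhou (2017) removed that assumption, for a restricted range of $m$, by showing that (2) is close to (1). They also bounded the error of (1) when the conditional variance is only $p$-integrable, and they raised the question of how the data should be partitioned.

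We show that these subjects are connected. When the conditional variance is unbounded, a few noisy points of high leverage can spoil (1) on a large part of the input space. In (2) each such point affects only one small block. Thus (2) can be better than (1) when $m$ is too large for the two to be close.

Small blocks have a weakness: they predict poorly at rare inputs. Our partition removes it. For a finite data set $B$ and $a>0$, put

$$S_B=\sum_{(x,y)\in B}K_x\otimes K_x,\qquad g_B=(S_B+aI)^{-1}\sum_{(x,y)\in B}yK_x,\qquad \ell_B(x)=\langle K_x,(S_B+aI)^{-1}K_x\rangle_K .$$

Here $g_B$ is (1) with $\lambda=a/|B|$, and the leverage $\ell_B$ is computed from the same inverse matrix. We say that $B$ **covers** $x$ if $\ell_B(x)\le1$.

The **stratified algorithm** has levels $i=0,\dots,k$, with parameters $\lambda_i>0$ and integers $\nu_i\ge1$, $m_i\ge2$ such that $\sum_i m_i\nu_i\le N$. Start with $U_0=\mathcal X$. At level $i$:

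1. Take $m_i$ groups of $\nu_i$ unused sample points, and delete the points whose inputs lie outside $U_i$. Send each resulting block $B_{i,j}$ to one machine, which uses $a=\nu_i\lambda_i$.
2. Let $X_i$ be the set of $x\in U_i$ covered by both $B_{i,1}$ and $B_{i,2}$, and put $U_{i+1}=U_i\setminus X_i$.
3. For $x\in X_i$, let $\widehat f_D(x)$ be the mean of $g_{B_{i,j}}(x)$ over those $j$ for which $B_{i,j}$ covers $x$.

On $U_{k+1}$ set $\widehat f_D=0$. The blocks are disjoint and are formed without looking at the outputs. Routing a point requires only two blocks per level, and each machine solves one regression problem.

## 2. Main Results

The sample is drawn independently from a probability measure $\rho$ on $\mathcal X\times\mathbb R$ with $E[y^2]<\infty$. Write $\rho_X$ for the marginal, $f_\rho$ for the conditional mean, $\sigma_\rho^2$ for the conditional variance, and $\|\cdot\|_q$ for the norm of $L^q_{\rho_X}$. We normalize $K(x,x)\le1$. With $L_K=E[K_x\otimes K_x]$, the effective dimension and the approximation error are

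$$\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big),\qquad \mathcal A(\lambda)=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_2^2+\lambda\|f\|_K^2\}.$$

For $0<r\le1$, $0<\beta<1$ and $1\le p\le\infty$, let $\mathcal P(r,\beta,p)$ be the class of pairs $(K,\rho)$ satisfying

$$f_\rho=L_K^rg_\rho\ \text{ with }\|g_\rho\|_2\le1,\qquad \mathcal N(\lambda)\le\lambda^{-\beta}\ \text{ for all }\lambda>0,\qquad \|\sigma_\rho^2\|_p\le1.\tag{3}$$

In the first condition $L_K$ acts on $L^2_{\rho_X}$. The case $p=1$ asks only for finite variance. For $r\le\frac12$ we have $\mathcal A(\lambda)=\lambda\langle f_\rho,(L_K+\lambda I)^{-1}f_\rho\rangle_{L^2}\le\lambda^{2r}$. For $r\ge\frac12$ we have $f_\rho=L_K^{r-1/2}h_\rho$ with $\|h_\rho\|_K\le1$. Put

$$\Lambda=2r+\beta+\frac{1-\beta}{p}.$$

Constants $c,C$ depend only on $r,\beta,p,q$, and rates are stated for large $N$. The test point $x\sim\rho_X$ is independent of $D$, and $O_P$ refers to their joint law.

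### 2.1 The Distributed Algorithm and the Single Machine

Our first result concerns the unmodified algorithm (2).

**Theorem 1.** *For every $\lambda,\delta>0$ and integer $1\le t\le n$, with probability at least $1-\delta-m2^{-t}-8t\,\mathcal N(t\lambda)/n$,*

$$|\overline f_{D,\lambda}(x)-f_\rho(x)|^2\le\frac4\delta\Big(\mathcal A(\lambda)+\frac{\|\sigma_\rho^2\|_1}{m}\Big).$$

*Under the first condition in (3) with $r\ge\frac12$, one may replace $\mathcal A(\lambda)$ by $\lambda(\lambda+1/n)^{2r-1}$.*

**Corollary 2.** *Let $\zeta=2r/\beta$ for $r\le\frac12$, and $\zeta=2r-1+1/\beta$ for $r>\frac12$. For suitable $m$ and $\lambda$, uniformly over $\mathcal P(r,\beta,1)$,*

$$|\overline f_{D,\lambda}(x)-f_\rho(x)|=O_P\Big(\big(N^{-1}\log N\big)^{\frac{\zeta}{2(1+\zeta)}}\Big).$$

For $r\le\frac12$ the exponent is $r/(2r+\beta)$, which is optimal even for bounded outputs. The whole-data estimator cannot match Corollary 2, even if $\lambda$ is chosen with knowledge of the data and of $f_\rho$.

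**Theorem 3.** *Suppose $\Lambda>1$, as is the case when $p=1$ or $r\ge\frac12$. For every large $N$ there is $(K,\rho)\in\mathcal P(r,\beta,p)$ such that*

$$\operatorname{Prob}\Big[\inf_{\lambda>0}|f_{D,\lambda}(x)-f_\rho(x)|\ge\tfrac1{40}N^{-r/\Lambda}\Big]\ge\tfrac15 .$$

For $p=1$ this exponent is $r/(2r+1)$. Since $\zeta>2r$, the worst-case rate of (2) is polynomially faster than that of (1) for every $0<r\le1$ and $0<\beta<1$. The separation also occurs for a fixed standard kernel.

**Theorem 4.** *Let $K(u,v)=e^{-(u-v)^2/2}$ on $[0,1]$, and consider all $\rho$ with $\|f_\rho\|_K\le1$ and $\|\sigma_\rho^2\|_1\le1$.*

*(a) With parameters depending only on $N$, and uniformly in $\rho$,*

$$|\overline f_{D,\lambda}(x)-f_\rho(x)|=O_P\big(N^{-1/2}\log^{3/2}N\big),\qquad E\|\widehat f_D-f_\rho\|_1\le CN^{-1/2}\log^2N .$$

*(b) For every large $N$ and every $\lambda>0$, there is such a $\rho$ for which $|f_{D,\lambda}(x)-f_\rho(x)|\ge cN^{-1/4}$ with probability at least $c$.*

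### 2.2 Minimax Rates for the Stratified Algorithm

Stratification controls the error on the whole input space.

**Theorem 5.** *Let $1\le p\le\infty$, $1\le q\le2$ and $\theta=\frac1q-\frac12$. Put $\tau_{-1}=1$ and $\tau_i=\min\{1,\mathcal N(\lambda_i)/\nu_i\}$. Then*

$$E\|\widehat f_D-f_\rho\|_q\le4\sum_{i=0}^k\tau_{i-1}^{\theta}\Big(\mathcal A(\lambda_i)+\frac{\|\sigma_\rho^2\|_p\,\tau_i^{1-1/p}}{m_i}\Big)^{1/2}+R,\tag{4}$$

*where $R\le\|f_\rho\|_\infty(4\tau_k)^{1/q}$, and $R=0$ if $\nu_k\lambda_k\ge1$. If all $\nu_i\ge\lceil3\log_2N\rceil$, then with probability at least $1-3N^{-2}$,*

$$|B_{i,j}|\le C(1+\nu_i\tau_{i-1})\log N\qquad\text{for all }i,j.\tag{5}$$

**Theorem 6.** *With $\theta$ as above, put*

$$s_0=\frac r{2r+\beta},\qquad s_1=\frac{r+(1-\beta)\theta}{\max\{1,\Lambda\}},\qquad s=\min\{s_0,s_1\}.$$

*If $s_0\ne s_1$, then*

$$cN^{-s}\le\inf_{\widetilde f}\ \sup_{\mathcal P(r,\beta,p)}E\|\widetilde f-f_\rho\|_q\le CN^{-s}.$$

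*If $s_0=s_1$, the same holds with an extra factor $\log^2N$ on the right. The lower bound allows the estimator to know $K$ and $\rho_X$. The upper bound is attained by the stratified algorithm, modified as described below when $r>\frac12$. For $r\le\frac12$, all its blocks have at most $CN^{\beta/(2r+\beta)}\log N$ points with probability at least $1-1/N$.*

For $r>\frac12$ the machines use a modified penalty, built from $O(N^{\beta/(2r+\beta)}\log N)$ shared unlabeled inputs (Lemma 14). In Theorem 6 the last level instead keeps the original penalty and deletes no points.

For $q=1$ we have $2s_1\ge1-\beta/(2r+1)>2s_0$. Theorems 3 and 6 therefore give the following.

**Corollary 7.** *Over the finite variance class $\mathcal P(r,\beta,1)$,*

$$\sup E\|\widehat f_D-f_\rho\|_1\le CN^{-\frac r{2r+\beta}},\qquad\text{whereas}\qquad \sup E\inf_{\lambda>0}\|f_{D,\lambda}-f_\rho\|_1\ge cN^{-\frac r{2r+1}}.$$

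More generally, when $\Lambda>1$, scheme (1) is polynomially suboptimal for all $p<\infty$ and $q<2$, because then $s>r/\Lambda$.

### 2.3 The Size of the Local Data Sets

We return to bounded outputs and the $L^2$ metric. Let $\mathcal P_b(r,\beta)$ consist of the members of $\mathcal P(r,\beta,\infty)$ with $|y|\le1$. The rate $N^{-r/(2r+\beta)}$ cannot be improved on this class, as the proof of Theorem 6 shows.

**Theorem 8.** *For every integer $1\le k\le\log N$, the stratified algorithm, with the modified penalty if $r>\frac12$, can be tuned so that*

$$\sup_{\mathcal P_b(r,\beta)}E\|\widehat f_D-f_\rho\|_2\le Ck^{3/2}N^{-\frac r{2r+\beta}}.$$

*With probability at least $1-1/N$, no machine holds more than $CN^{\frac\beta{2r+\beta}+\frac1k}\log N$ points.*

Taking $k$ fixed gives the exact minimax rate with blocks as small as those of an even split among $N^{2r/(2r+\beta)-\varepsilon}$ machines, for any $\varepsilon>0$. This holds for all $0<r\le1$, including the range $2r+\beta\le1$. No partition based on the inputs gives a better exponent for averaged least squares.

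**Theorem 9.** *Suppose a method chooses, from the inputs alone, subsets $D_1,\dots,D_m$ with $m\le N$, parameters $\lambda_j>0$, and weight functions $w_j\ge0$ with $\sum_jw_j\le1$. Let it return $\widetilde f(x)=\sum_jw_j(x)f_{D_j,\lambda_j}(x)$. If on every problem in $\mathcal P_b(r,\beta)$ all $|D_j|\le n$ with probability at least $\frac12$, then*

$$\sup_{\mathcal P_b(r,\beta)}E\|\widetilde f-f_\rho\|_2\ge c(n+\log N)^{-r/\beta}.$$

*The same is true with the modified penalty, provided (9) below holds on the same event.*

**Remark 10.** Algorithm (2) needs much larger blocks in $L^2$. Take $r\ge\frac12$, the linear kernel on $\{0,1\}$, mass $1/(2n)$ at $1$, and noiseless outputs with $f_\rho(1)=(2n)^{1/2-r}$. A block misses the point $1$ with probability at least $\frac12$, so the expected error is at least $(2n)^{-r}/2$. The minimax rate therefore forces $n\ge cN^{1/(2r+\beta)}$.

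## 3. Comparisons and Discussion

**Unbounded conditional variance.** For $r\ge\frac12$, Lin, Guo and Zhou (2017) derive for (1) the $L^2$ exponent $(r-\frac{1-\beta}{2p})/(2r+\beta)$. Their general bound gives $r/\Lambda$ after a different choice of $\lambda$, and Theorem 6 shows that this is minimax in $L^2$. So in this range (1) is optimal in $L^2$, but for $p<\infty$ it is optimal in no $L^q$ with $1\le q<2$.

Limiting the influence of high-leverage points is a classical idea in robust regression (Krasker and Welsch, 1982), and Grandvalet (2004) observed that bagging has such an effect. For features of random matrix type, subsample averages are asymptotically equivalent to whole-data ridge estimators (Patil and Du, 2023). In isotonic regression, splitting improves the rate at a fixed distribution but worsens the maximal risk (Banerjee, Durot and Sen, 2019). The improvement proved here is in the worst-case rate itself.

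**Number of machines.** Without eigenfunction assumptions, Lin, Guo and Zhou (2017) and Guo, Lin and Zhou (2017) allow at most $N^{(2r-1)/(2r+\beta)}$ machines. Lin and Cevher (2020) reach every exponent below $(2r+\beta-1)/(2r+\beta)$ when $2r+\beta>1$. For $r=\frac12$, the exponent $2r/(2r+\beta)$ was known for smoothing splines (Shang and Cheng, 2017) and under eigenfunction conditions (Liu, Shang and Cheng, 2018). Theorem 8 obtains it for general kernels and designs.

Localized methods fit one estimator per cell, and their guarantees rely on particular kernels or on conditions relating the cells (Meister and Steinwart, 2016; Tandon et al., 2016; Carratino et al., 2021). Wang, Gittens and Mahoney (2018) average overlapping leverage-score sketches, and Zhang and Sun (2021) replicate points according to their outputs. Leverage-score Nyström methods (Rudi et al., 2018) also reduce the problem size to the effective dimension, through one global fit, so we claim no improvement in running time over them.

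**Techniques.** The leave-one-out argument follows Forster and Warmuth (2002) and Mourtada and Rosasco (2022); see also Cohen et al. (2015). Averaging only qualified blocks was proposed for local average regression by Chang, Lin and Wang (2017). Recursing on the region where a predictor abstains appears in Kane et al. (2017). What we add is a variance bound that exchanges the noisy point with the test point, the routing rule based on two blocks, and their combination across block sizes.

**Limitations.** The parameters depend on $r,\beta,p$, and $\widehat f_D$ need not lie in $\mathcal H_K$. The hard distributions depend on $N$, as is usual for minimax bounds. We have not determined whether the logarithmic factors, or the trade-off in $k$ in Theorem 8, are necessary.

## 4. Leave-One-Out Representation and Covering

Fix a Borel set $U\subseteq\mathcal X$, an integer $\nu\ge1$ and $\lambda>0$. A *block* is obtained by drawing $\nu$ points from $\rho$ and keeping those with inputs in $U$. Put $a=\nu\lambda$ and $\tau=\min\{1,\mathcal N(\lambda)/\nu\}$.

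For an independent test point $x_0$, let $\chi$ be the indicator that $x_0\in U$ and that the block $B$ covers $x_0$. Write

$$g_B(x_0)-f_\rho(x_0)=u+v,$$

where $u$ is the conditional mean of the left side given all inputs.

**Lemma 11.** *The following estimates hold.*

*(a) $\operatorname{Prob}[x_0\in U,\ \chi=0]\le2\tau$.*

*(b) $E[\chi u^2]\le4\mathcal A(\lambda)$.*

*(c) $E[\chi v^2]\le4\|\sigma_\rho^2\|_p\,\tau^{1-1/p}$.*

*(d) If $U=\mathcal X$ and the first condition in (3) holds with $r\ge\frac12$, then $E[\chi u^2]\le4\lambda(\lambda+1/\nu)^{2r-1}$.*

*Only (d) uses the normalization $K(x,x)\le1$.*

**Proof.** Let $x_1,\dots,x_\nu$ be the inputs drawn. For $0\le l,j\le\nu$ put

$$\phi_l=1_U(x_l)K_{x_l},\qquad S=\sum_{l=0}^\nu\phi_l\otimes\phi_l,\qquad Q=(S+aI)^{-1},\qquad H_{lj}=\langle\phi_l,Q\phi_j\rangle_K .$$

Then $0\preceq H\preceq I$. Let $\mathbf f=(1_U(x_l)f_\rho(x_l))_{l=0}^\nu$. If $x_0\in U$ and $\ell=\ell_B(x_0)$, the Sherman–Morrison formula gives $(S_B+aI)^{-1}\phi_0=(1+\ell)Q\phi_0$ and $H_{00}=\ell/(1+\ell)$. Hence

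$$u=(1+\ell)\big((H-I)\mathbf f\big)_0,\qquad v=(1+\ell)\sum_{l=1}^\nu H_{0l}\,(y_l-f_\rho(x_l)).\tag{6}$$

When $\chi=1$, the factor $1+\ell$ is at most $2$.

(a) Let $(\varphi_j)$ be an orthonormal eigenbasis of $L_K$ in $\mathcal H_K$, with eigenvalues $\gamma_j$. Then $E\langle\varphi_j,S\varphi_j\rangle_K\le(\nu+1)\gamma_j$. Apply Jensen's inequality to $z\mapsto z/(z+a)$, first for the spectral measure of $S$ and then for the expectation. By exchangeability,

$$EH_{00}=\frac{E\operatorname{Tr}(SQ)}{\nu+1}\le\sum_j\frac{\gamma_j}{(\nu+1)\gamma_j+\nu\lambda}\le\frac{\mathcal N(\lambda)}\nu .$$

Thus $EH_{00}\le\tau$. An uncovered point of $U$ has $H_{00}>\frac12$, so Markov's inequality gives (a).

(b) The vector $H\mathbf f$ consists of the fitted values of ridge regression on the noiseless data $\mathbf f$. So for every $g\in\mathcal H_K$,

$$|(H-I)\mathbf f|^2\le\sum_{l=0}^\nu(g(x_l)-f_\rho(x_l))^2+a\|g\|_K^2 .$$

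By (6) and exchangeability, $E[\chi u^2]\le4E|(H-I)\mathbf f|^2/(\nu+1)$. Taking the infimum over $g$ proves (b).

(c) By (6), $E[\chi v^2]\le4\sum_{l\ge1}E[H_{0l}^2\sigma_\rho^2(x_l)]$. Exchange $x_l$ with $x_0$ in the $l$th term. Since $H^2\preceq H$,

$$E[\chi v^2]\le4E\Big[\sigma_\rho^2(x_0)\sum_{l\ge1}H_{0l}^2\Big]\le4E[\sigma_\rho^2(x_0)H_{00}].$$

Now use Hölder's inequality with $0\le H_{00}\le1$ and $EH_{00}\le\tau$.

(d) Put $w=a/(a+1)$. For a fixed operator $A\succeq aI$, the Sherman–Morrison formula and $\langle K_x,A^{-1}K_x\rangle_K\le1/a$ give

$$E(A+K_x\otimes K_x)^{-1}\preceq A^{-1}-wA^{-1}L_KA^{-1}\preceq(A+wL_K)^{-1}.$$

The last step is the second order decomposition of Lin, Guo and Zhou (2017): the difference of its two sides is the positive operator $w^2A^{-1}L_K(A+wL_K)^{-1}L_KA^{-1}$.

Replace the summands of $S$ by $wL_K$ one at a time, conditioning on the others. This yields

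$$aEQ\preceq a\big(aI+(\nu+1)wL_K\big)^{-1}\preceq\mu(L_K+\mu I)^{-1},\qquad \mu=\lambda+1/\nu .$$

Also $|(H-I)\mathbf f|^2=a^2\langle f_\rho,QSQf_\rho\rangle_K\le a^2\langle f_\rho,Qf_\rho\rangle_K$. Therefore

$$E[\chi u^2]\le4\lambda\langle h_\rho,\mu L_K^{2r-1}(L_K+\mu I)^{-1}h_\rho\rangle_K\le4\lambda\mu^{2r-1}.\qquad\blacksquare$$

Now take independent blocks $B_1,\dots,B_m$ with the same test point, and let $\chi_j$ be their indicators. Put

$$M=\sum_j\chi_j,\qquad W=\frac1m\sum_j\chi_j\big(g_{B_j}(x_0)-f_\rho(x_0)\big).$$

The mean over the covering blocks has error $mW/M$. The next lemma shows that requiring two prescribed blocks to cover $x_0$ compensates for the random denominator.

**Lemma 12.** *We have $EW^2\le E[\chi u^2]+E[\chi v^2]/m$. For $m\ge2$, with the integrand read as zero when $M=0$,*

$$E\big[\chi_1\chi_2\,(mW/M)^2\big]\le EW^2.\tag{7}$$

**Proof.** Given all inputs, the variables $\chi_jv_j$ are independent and centered. Also $(m^{-1}\sum_j\chi_ju_j)^2\le m^{-1}\sum_j\chi_ju_j^2$. This proves the first claim.

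Both $W$ and $M$ are symmetric functions of the blocks. In (7) we may therefore replace $\chi_1\chi_2$ by its average over ordered pairs of distinct blocks, which is

$$\frac{M(M-1)}{m(m-1)}\le\frac{M^2}{m^2}.\qquad\blacksquare$$

**Lemma 13.** *Let $1\le t\le\nu$ be an integer and $\eta=8t\,\mathcal N(t\lambda)/\nu$.*

*(a) Outside a deterministic set of $\rho_X$-measure at most $\eta$, every $x\in U$ is covered by $B$ with probability at least $1-2^{-t}$.*

*(b) With probability at least $1-2^{-t}$, the points of $U$ not covered by $B$ have measure at most $\eta$.*

**Proof.** Form $t$ independent sub-blocks, each from $\lfloor\nu/t\rfloor\ge\nu/(2t)$ of the draws, and keep the same $a$. Their regularization parameter $a/\lfloor\nu/t\rfloor$ is at least $t\lambda$. By Lemma 11(a), the probability that $x_0$ lies in $U$ and is not covered by a given sub-block is at most $\eta/2$.

Adding points decreases leverage, so $B$ covers everything covered by any sub-block. Markov's inequality in $x_0$ shows that, outside a set of measure at most $\eta$, each sub-block fails to cover with probability at most $\frac12$. This gives (a). Markov's inequality in the sub-block shows that its uncovered set has measure above $\eta$ with probability at most $\frac12$. This gives (b). $\blacksquare$

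For $r>\frac12$ we modify the penalty. Given $\mu>0$ and a positive finite rank operator $\widehat L$ on $\mathcal H_K$, define

$$T=(\widehat L+\mu I)^{2r-1},\qquad \widetilde K(x,x')=\langle K_x,TK_{x'}\rangle_K.\tag{8}$$

Using $\widetilde K$ in (1) amounts to using the penalty $\langle f,T^{-1}f\rangle_K$. Let $\widetilde{\mathcal A}$ and $\widetilde{\mathcal N}$ refer to $\widetilde K$. The following lemma is proved in the Appendix.

**Lemma 14.** *Assume (3) with $r>\frac12$, and let $1/N\le\mu\le1$. From $O(\mu^{-1}\log N)$ independent inputs one can construct $\widehat L$, a weighted sum of $O(\mu^{-\beta}\log N)$ operators $K_x\otimes K_x$, such that with probability at least $1-N^{-2}$,*

$$\tfrac14(L_K+\mu I)\preceq\widehat L+\mu I\preceq\tfrac94(L_K+\mu I).\tag{9}$$

*On this event, $\widetilde{\mathcal A}(\lambda^{2r})\le4\lambda^{2r}$ and $\widetilde{\mathcal N}(\lambda^{2r})\le9\lambda^{-\beta}$ for all $\lambda\ge\mu$.*

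## 5. Deriving Error Bounds for the Distributed Algorithms

**Proof of Theorem 1.** Take $U=\mathcal X$ and $\nu=n$. By Lemma 13(a), all $m$ blocks cover $x$ except with probability at most $8t\mathcal N(t\lambda)/n+m2^{-t}$. When they do, $\overline f_{D,\lambda}(x)-f_\rho(x)=W$. Apply Markov's inequality to $W^2$, using Lemma 12 and Lemma 11 with $p=1$. $\blacksquare$

**Proof of Corollary 2.** Choose

$$t=\lceil2\log_2N\rceil,\qquad n=\lceil t(N/t)^{1/(1+\zeta)}\rceil,\qquad m=\lfloor N/n\rfloor,\qquad \lambda=(t/n)^{1/\beta},$$

and discard the leftover points. The failure probability in Theorem 1 is at most $\delta+1/N+8t^{-\beta}$. In both ranges of $r$ the approximation term is at most $2(t/n)^\zeta$. This term and $1/m$ are both $O((t/N)^{\zeta/(1+\zeta)})$. $\blacksquare$

**Proof of Theorem 5.** Condition on the data of the levels before $i$. Then $U_i$ is fixed, and the blocks of level $i$ are as in Section 4. By Lemmas 11 and 12, the conditional expectation of $\|1_{X_i}(\widehat f_D-f_\rho)\|_2^2$ is at most

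$$4\Big(\mathcal A(\lambda_i)+\|\sigma_\rho^2\|_p\,\tau_i^{1-1/p}/m_i\Big).$$

Hölder's inequality gives

$$\|1_{X_i}(\widehat f_D-f_\rho)\|_q\le\rho_X(U_i)^\theta\,\|1_{X_i}(\widehat f_D-f_\rho)\|_2 .$$

Applying Lemma 11(a) to the first two blocks gives $E\rho_X(U_{i+1})\le4\tau_i$. Since $\theta\le\frac12$, Jensen's inequality yields $E\rho_X(U_i)^\theta\le2\tau_{i-1}^\theta$.

Summing over the levels proves (4) with $R=E\|1_{U_{k+1}}f_\rho\|_q\le\|f_\rho\|_\infty(4\tau_k)^{1/q}$. If $\nu_k\lambda_k\ge1$, every block of level $k$ covers every point, so $R=0$.

For (5), put $t=\lceil3\log_2N\rceil$. By Lemma 13(b), $\rho_X(U_i)\le16t\tau_{i-1}$ except with probability $2^{1-t}$. Given $U_i$, each block size is binomial with mean $\nu_i\rho_X(U_i)$. A binomial variable exceeds $z$ with probability at most $2^{-z}$ whenever $z$ is at least six times its mean. Take $z=96t(1+\nu_i\tau_{i-1})$ and a union bound over the levels and blocks. $\blacksquare$

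This proof treats the levels separately, so each level may use its own kernel. If a level uses $K$ and deletes no points, we apply Section 4 with $U=\mathcal X$, and Lemma 11(d) may replace Lemma 11(b).

**Proof of Theorem 4(a).** Truncate the expansion $K(u,v)=e^{-(u^2+v^2)/2}\sum_j(uv)^j/j!$ after $J$ terms. The remainder is a positive semidefinite kernel with diagonal at most $2^{2-J}$. Hence $\mathcal N(\lambda)\le J+2^{2-J}/\lambda$, and $\mathcal N(1/N)\le C\log N$ for every $\rho_X$. Also $\mathcal A(1/N)\le1/N$.

The first claim follows from Theorem 1 with $\lambda=1/N$, $t=\lceil2\log_2N\rceil$ and $n=\lceil\log^3N\rceil$.

For the second, take $k=\lceil\frac12\log_2N\rceil$, $\lambda_i=1/N$, $\nu_i=2^i$ and $m_i=\lfloor N/((k+1)2^i)\rfloor$. With $p=q=1$, each summand of (4), and also $R$, is $O(N^{-1/2}\log N)$. $\blacksquare$

**Proof of the upper bound in Theorem 6.** First let $r\le\frac12$. Put $N'=c_0N$, with $c_0>0$ fixed below, and set

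$$k=\lceil\log N'\rceil,\qquad \lambda_0=N'^{-1/(2r+\beta)},\qquad \lambda_k=N'^{-1/\max\{1,\Lambda\}}\ge\lambda_0 .$$

For $0\le i\le k$, let $\omega_i=(1+\min\{i,k-i\})^{-2}$ and

$$\lambda_i=\lambda_0^{1-i/k}\lambda_k^{i/k},\qquad \bar\tau_i=\lambda_k^{(1-\beta)i/k},\qquad \nu_i=\lceil\lambda_i^{-\beta}/\bar\tau_i\rceil,\qquad m_i=1+\lceil\omega_iN'/\nu_i\rceil .$$

We have $\nu_i\le2N'^{\,1-2s_0(1-i/k)}$ and $N'^{1/k}\ge\sqrt e$. So $\sum_im_i\nu_i\le\sum_i(\omega_iN'+2\nu_i)\le CN'$. Choose $c_0$ to make this at most $N/2$.

The definitions give $\tau_i\le\bar\tau_i$, $\tau_{i-1}\le e\bar\tau_i$ and $\nu_k\lambda_k\ge1$. Moreover,

$$N'\lambda_i^{2r+\beta}\bar\tau_i^{1/p}=(N'\lambda_0^{2r+\beta})^{1-i/k}(N'\lambda_k^\Lambda)^{i/k}\ge1,$$

and therefore $\tau_i^{1-1/p}/m_i\le2\lambda_i^{2r}/\omega_i$. Now (4) gives

$$E\|\widehat f_D-f_\rho\|_q\le C\sum_{i=0}^k\omega_i^{-1/2}\bar\tau_i^{\,\theta}\lambda_i^r=C\sum_{i=0}^k(1+\min\{i,k-i\})\,N'^{-(1-i/k)s_0-(i/k)s_1}.$$

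If $s_0\ne s_1$, the powers of $N'$ decrease geometrically from one end of the sum, which is then $O(N^{-s})$. Otherwise the sum is $O(k^2N^{-s})$. Finally $\nu_i\tau_{i-1}\le2e\lambda_i^{-\beta}\le2e\lambda_0^{-\beta}$, so (5) gives the block sizes.

For $r>\frac12$, construct $\widetilde K$ from the unused half of the inputs, with $\mu=\lambda_0$. There are enough inputs because $2r+\beta>1$. At levels $i<k$ use $\widetilde K$ with regularization parameter $\lambda_i^{2r}$. At level $k$ use $K$ and $\lambda_k$, and delete no points.

On the event (9), Lemma 14 gives the preceding estimates for $i<k$, up to constants. Lemma 11(d) gives them for $i=k$, since $1/\nu_k\le\lambda_k$. Off this event, (4) still bounds the conditional expected error by $C(k+1)$, because the approximation error of any kernel is at most $\|f_\rho\|_2^2\le1$. The resulting contribution $O(kN^{-2})$ is negligible. $\blacksquare$

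**Proof of Theorem 8.** Put $N'=N/(10(k+1))$, $\lambda=N'^{-1/(2r+\beta)}$ and $d=\lambda^{-\beta}$. For $r\le\frac12$ choose

$$\lambda_i=\lambda,\qquad \nu_i=\lceil d\,(N'/d)^{i/k}\rceil,\qquad m_i=1+\lceil N'/\nu_i\rceil .$$

Each level uses at most $5N'$ points, so at most $N/2$ are used in all. Both $\tau_i/m_i$ and $\tau_k$ are at most $d/N'=\lambda^{2r}$, and $\|f_\rho\|_\infty\le1$. Thus (4) with $p=\infty$ and $q=2$ is at most

$$C(k+1)\lambda^r\le Ck^{3/2}N^{-r/(2r+\beta)}.$$

The block sizes follow from (5) and $\nu_i\tau_{i-1}\le2dN^{1/k}$.

For $r>\frac12$, use $\widetilde K$ with $\mu=\lambda$ and regularization parameter $\lambda^{2r}$ at every level. Treat the event (9) as in the preceding proof. The $O(d\log N)$ shared inputs fit within the stated bound on each machine. $\blacksquare$

## 6. Proofs of the Lower Bounds

Except in Theorem 4, we use the linear kernel on a finite subset of the unit ball of $\mathbb R^d$, whose standard basis is $e_1,\dots,e_d$. If $L_K=\mu I$, then

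$$\mathcal N(\lambda)=\frac{d\mu}{\mu+\lambda}\le d\mu^\beta\lambda^{-\beta}.$$

For linear $f_\rho$, the first two conditions in (3) therefore hold whenever $d\le\mu^{-\beta}$ and $\|f_\rho\|_2\le\mu^r$.

**Proof of Theorem 3.** Put

$$\mu=N^{-1/\Lambda},\qquad d=\lfloor\mu^{-\beta}/2\rfloor,\qquad h=\sqrt{2d\mu}<1,\qquad z=\mu^r/40 .$$

Give mass $\mu$ to each $e_j$, mass $1/(2d)$ to each $he_j$, and the remaining mass to $0$. Then $L_K=2\mu I$. Let $f_\rho(x)=(z/h)\sum_j\langle x,e_j\rangle$, so that $\|f_\rho\|_2=z$. Add Gaussian noise of variance $(d\mu)^{-1/p}$ at the points $e_j$, and no noise elsewhere. All conditions in (3) hold.

Fix $j$, and let $M_j,M_j'$ count the occurrences of $e_j,he_j$ in $D$. With $Z_j=\sum_{(x,y)\in D}y\langle x,e_j\rangle$,

$$f_{D,\lambda}(he_j)=\frac{hZ_j}{M_j+h^2M_j'+N\lambda}.$$

Given the inputs, $Z_j$ is Gaussian with mean $(z/h)(M_j+h^2M_j')$ and variance $M_j(d\mu)^{-1/p}$. Since $\Lambda>1$, with probability tending to one we have $N\mu/2\le M_j\le2N\mu$ and $h^2M_j'\le2N\mu$. The squared ratio of the mean to the standard deviation is then at most

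$$\frac{16Nz^2(d\mu)^{1/p}}{d}\le\frac{64N\mu^\Lambda}{1600}=\frac1{25}.$$

So $Z_j\le0$ with conditional probability greater than $0.42$. In that case $f_{D,\lambda}(he_j)\le0$ for every $\lambda$, while $f_\rho(he_j)=z$. The test point is one of the $he_j$ with probability $\frac12$, which completes the proof. $\blacksquare$

**Proof of Theorem 4(b).** Put $\epsilon=N^{-1/2}$.

*Case $\lambda\ge\epsilon$.* Let $h=\sqrt\epsilon$ and $\Delta=\|K_h-K_0\|_K\in[h/2,h]$. Take $\rho_X$ uniform on $\{0,h\}$, $f_\rho=(K_h-K_0)/\Delta$, and no noise. The values of $f_\rho$ at $0$ and $h$ are $-\Delta/2$ and $\Delta/2$.

Comparison with the zero function in (1) gives $\|f_{D,\lambda}\|_K\le\Delta/(2\sqrt\lambda)\le\frac12$. Hence $f_{D,\lambda}(h)-f_{D,\lambda}(0)\le\Delta/2$, and the error is at least $\Delta/4$ at one of the two points.

*Case $\lambda<\epsilon$.* Let $h=\sqrt\lambda$ and $h'=\sqrt{\lambda/\epsilon}<1$. Give mass $\epsilon$ to $h'$, and mass $(1-\epsilon)/2$ to each of $0$ and $h$. Let $y=0$ at $0$ and $h$, and let $y$ be centered Gaussian with variance $1/\epsilon$ at $h'$. Then $f_\rho=0$ and $\|\sigma_\rho^2\|_1=1$.

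Write $g=f_{D,\lambda}$ and $\eta=\max\{|g(0)|,|g(h)|\}$. Let $\hat\epsilon$ be the empirical mass of $h'$, and $\bar y$ the mean output there. The normal equation of (1) reads

$$\lambda g=b_0K_0+b_1K_h+b_2K_{h'},\qquad |b_1|\le\eta,\qquad b_2=\hat\epsilon\,(\bar y-g(h')).$$

The function $K^\circ(u,v)=K(u,v)-K(u,0)K(0,v)=e^{-(u^2+v^2)/2}(e^{uv}-1)$ lies between $uv/3$ and $2uv$. Eliminating $b_0$ gives

$$\lambda\big(g(u)-K(u,0)g(0)\big)=b_1K^\circ(u,h)+b_2K^\circ(u,h').$$

At $u=h$ this yields $|b_2|\le12\eta\sqrt\epsilon$. At $u=h'$ it then yields $|g(h')|\le27\eta/\sqrt\epsilon$.

With probability tending to one, $\epsilon/2\le\hat\epsilon\le2\epsilon$, and then $\sqrt\epsilon\,|\bar y|\le51\eta$. Given such inputs, $\sqrt\epsilon\,\bar y$ is centered Gaussian with variance $1/(N\hat\epsilon)\ge N^{-1/2}/2$. So $\eta\ge cN^{-1/4}$ with probability at least $c$. The test point attains the maximum defining $\eta$ with probability at least $\frac14$. $\blacksquare$

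**Proof of the lower bound in Theorem 6.** Let $0<\mu<1$, $d=\lfloor\mu^{-\beta}\rfloor$ and $\mu^{1-\beta}\le\tau\le1$. Put $h=\sqrt{\mu d/\tau}\le1$. Give mass $\tau/d$ to each $he_j$ and the rest to $0$, so that $L_K=\mu I$.

Let $f_\rho(he_j)=\pm z$ with $z=\mu^r/\sqrt\tau$ and independent uniform signs. Add Gaussian noise of variance $\tau^{-1/p}$ at these points only. Every such problem satisfies (3).

Changing one sign changes the law of $D$ by a Kullback–Leibler divergence of

$$\frac{2Nz^2\tau^{1+1/p}}d\le4N\mu^{2r+\beta}\tau^{1/p}.$$

If this is at most $4$, the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ shows that any estimator gets that sign wrong with probability at least $c$. The same holds if $\tau/d\le2/N$, because the point is then absent from $D$ with probability at least $c$. In either case Hölder's inequality gives, on average over the signs,

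$$E\|\widetilde f-f_\rho\|_q\ge\tau^{1/q-1}\,E\sum_j\frac\tau d\,|\widetilde f(he_j)-f_\rho(he_j)|\ge c\,\tau^\theta\mu^r .$$

The choice $\tau=1$, $\mu=N^{-1/(2r+\beta)}$ gives $cN^{-s_0}$. The choice $\tau=\mu^{1-\beta}$, $\mu=N^{-1/\max\{1,\Lambda\}}$ meets the divergence condition when $\Lambda\ge1$ and the absence condition when $\Lambda<1$. It gives $cN^{-s_1}$.

For the first choice, the error at the test point is at least $z=N^{-s_0}$ with probability at least $c$. This remains true for outputs in $\{-1,1\}$ with means $\pm z$, since the divergence is then at most $CNz^2/d\le C$. This proves the optimality statements after Corollary 2 and before Theorem 8. $\blacksquare$

**Proof of Theorem 9.** Put $d=\lceil36(4\log N+2n)\rceil$ and $\mu=d^{-1/\beta}$. Let $x=\sqrt\mu\,\xi$ with $\xi$ uniform on $\{-1,1\}^d$, so that $L_K=\mu I$. The noiseless problems $y=\mu^r\xi_l$, $1\le l\le d$, all belong to $\mathcal P_b(r,\beta)$.

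The method makes the same choices for every $l$. Its prediction is $\mu^rz_l$, where

$$z=\sum_jw_j(x)P_j\xi,\qquad P_j=S_{D_j}\big(S_{D_j}+|D_j|\lambda_jT^{-1}\big)^{-1},$$

and $T=I$ or $T$ is given by (8). Work on the event in the statement. There $T$ has condition number at most $9$. Since $T^{1/2}P_jT^{-1/2}$ is a contraction, $\|P_j\|\le3$.

The range of $P_j$ lies in the span of the inputs of $D_j$. Let $\Pi_j$ be the orthogonal projection onto this span, which has dimension at most $n$. Then

$$\frac1d\sum_l|\xi_l-z_l|\ge1-\frac{\langle\xi,z\rangle}d\ge1-\frac3{\sqrt d}\max_j|\Pi_j\xi| .$$

With a standard Gaussian vector $G$,

$$E_\xi e^{|\Pi_j\xi|^2/4}=E_GE_\xi e^{\langle\Pi_jG,\xi\rangle/\sqrt2}\le E_Ge^{|\Pi_jG|^2/4}\le2^{n/2}.$$

Thus $E_\xi\max_j|\Pi_j\xi|^2\le4\log N+2n\le d/36$, and the $L^1$ error averaged over $l$ is at least $\mu^r/2$. The event has probability at least $\frac12$, so for some $l$ the expected $L^2$ error is at least $d^{-r/\beta}/4$. $\blacksquare$

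## Appendix

We use the following operator Bernstein inequality (Tropp, 2015, Theorem 7.7.1; for Hilbert spaces, Dicker, Foster and Hsu, 2016, Lemma 5). Let $Y$ be a finite sum of independent centered self-adjoint Hilbert–Schmidt operators of norm at most $b$. Suppose $\|EY^2\|\le V$ and $\operatorname{Tr}EY^2\le Vd_0$, with $d_0\ge1$. Then, for $z\ge\sqrt V+b/3$,

$$\operatorname{Prob}[\|Y\|\ge z]\le4d_0\exp\Big(-\frac{z^2}{2(V+bz/3)}\Big).$$

Let $v_1,\dots,v_n$ be independent copies of a vector $v$ with $\|v\|^2\le b$, $b\ge1$, and $E[v\otimes v]\preceq I$. Taking $V=nb$, $d_0=b$ and $z=n/2$ gives, for $n\ge40b\log N$,

$$\operatorname{Prob}\Big[\Big\|\frac1n\sum_lv_l\otimes v_l-E[v\otimes v]\Big\|\ge\frac12\Big]\le4be^{-n/(10b)}\le4bN^{-4}.\tag{10}$$

**Proof of Lemma 14.** The construction is standard leverage-score sampling (El Alaoui and Mahoney, 2015).

Let $L_1$ be the mean of $K_{x_l}\otimes K_{x_l}$ over $n_1=\lceil40\mu^{-1}\log N\rceil$ inputs. Apply (10) to $v=(L_K+\mu I)^{-1/2}K_x$ with $b=1/\mu$. Outside the exceptional event,

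$$\tfrac12(L_K+\mu I)\preceq L_1+\mu I\preceq\tfrac32(L_K+\mu I).$$

The variables $\|v_l\|_K^2$ lie in $[0,1/\mu]$ and have mean at most $\mu^{-\beta}$. By Chernoff's inequality their average is at most $2\mu^{-\beta}$, except with probability $e^{-n_1\mu/3}$. On these two events the numbers $u_l=\langle K_{x_l},(L_1+\mu I)^{-1}K_{x_l}\rangle_K$ have average $\bar u\le4\mu^{-\beta}$.

If $\bar u=0$, set $\widehat L=L_1=0$. Otherwise draw $\lceil160\mu^{-\beta}\log N\rceil$ indices independently, with probabilities proportional to $u_l$, and let $\widehat L$ be the mean of $(\bar u/u_l)K_{x_l}\otimes K_{x_l}$ over the draws. Its conditional expectation is $L_1$.

Apply (10) conditionally to $v=(\bar u/u_l)^{1/2}(L_1+\mu I)^{-1/2}K_{x_l}$ with $b=4\mu^{-\beta}$. It places $\widehat L+\mu I$ between $\frac12$ and $\frac32$ times $L_1+\mu I$, which proves (9). The total failure probability is at most $N^{-2}$ for large $N$.

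Since $0<2r-1\le1$, the Löwner–Heinz inequality and (9) give

$$T^{-1}\preceq4(L_K+\mu I)^{1-2r},\qquad T\preceq\tfrac94(L_K+\mu I)^{2r-1}.$$

The first bound yields $\|f_\rho\|_{\widetilde K}^2=\langle f_\rho,T^{-1}f_\rho\rangle_K\le4$, and hence the estimate of $\widetilde{\mathcal A}$.

The nonzero eigenvalues of $L_{\widetilde K}$ are those of $L_K^{1/2}TL_K^{1/2}$. By the second bound and the min-max principle, the $j$th is at most $\frac94\gamma_j(\gamma_j+\mu)^{2r-1}$. Its contribution to $\widetilde{\mathcal N}(\lambda^{2r})$ is at most $\frac92\gamma_j/\lambda$ if $\gamma_j\le\lambda$, and at most $1$ otherwise. In both cases it is at most $9\gamma_j/(\gamma_j+\lambda)$. Summing over $j$ completes the proof. $\blacksquare$
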